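# A short proof of the Fu–Luo–Ye approximation theorem for quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Fu, Luo and Ye on minimizing a nonconvex quadratic function of $n$ variables over a bounded, full-dimensional set defined by $m$ convex quadratic inequalities. Errors are relative to the range of the objective, and work is counted in real arithmetic operations, including square roots. For $m=1$, a bisection with no "hard case" finds an $\epsilon$-minimizer in $O(n^3\log(2n/\epsilon))$ operations. For $m\ge2$, we minimize over an enclosing ellipsoid and return to the feasible set by one interpolation identity, so no inscribed ellipsoid is needed. If the set lies in the unit ball and contains a ball of radius $\delta$, this yields a $(1-\frac{2}{m^2+m+1}+\epsilon)$-minimizer in time polynomial in $n$, $m$, $\log(1/\delta)$ and $\log(1/\epsilon)$. A suitable $\epsilon$ gives a $(1-\frac1{m^2})$-minimizer.

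**Key words.** Quadratic programming, approximation algorithm, trust region subproblem, analytic center

## 1. Introduction

We study the problem

$$
(QP)\qquad
\begin{array}{ll}
\text{Minimize} & q(x):=\frac12x^TQx+c^Tx\\[2pt]
\text{Subject to} & x\in\mathcal F:=\{x\in\Re^n:\ g_i(x)\ge0,\ i=1,\dots,m\},
\end{array}
$$

where $Q$ is any symmetric matrix and $g_i(x)=d_i-c_i^Tx-\frac12x^TQ_ix$ with $Q_i\succeq0$. The set $\mathcal F$ is assumed to be bounded and to have nonempty interior. We discard any $g_i$ that is identically zero. By concavity, the interior of $\mathcal F$ is then the set where every $g_i$ is positive.

Write $\underline z$ and $\bar z$ for the least and greatest values of $q$ on $\mathcal F$. A point $x\in\mathcal F$ is an *$\epsilon$-minimizer* if

$$q(x)-\underline z\le\epsilon(\bar z-\underline z).$$

This notion is unaffected by an affine change of variables or by adding a constant to $q$.

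The main theorem of Fu, Luo and Ye [2, Theorem 4] states that, for every $m\ge1$ and $\epsilon\in(0,1-1/\sqrt2]$, one can compute in polynomial time a

$$\Big(1-\frac{1-\epsilon}{m^2(1+\epsilon)^2}\Big)\text{-minimizer.}\tag{1.1}$$

We use the conventions of that paper. Time is the number of real arithmetic operations, including comparisons and square roots. For $m\ge2$, the set $\mathcal F$ is scaled to lie in the unit ball $\mathcal B$, and it contains a ball of some radius $\delta>0$, which need not be known. "Polynomial" means polynomial in $n$, $m$, $\log(1/\delta)$ and $\log(1/\epsilon)$.

The argument in [2] places $\mathcal F$ between two ellipsoids around the analytic center, as in [5, 8], and minimizes $q$ over the inner one. It relies on a lengthy analysis of the ball-constrained problem, a scaling theorem of Ye [11], a column generation method, and self-concordance estimates. Zhang and Xia [12] found that the outer radius $m$ claimed in [2] must be replaced by $\sqrt{m^2+m}$, which weakens the bound. They recently recovered the constant $1/m^2$, up to any prescribed error, by proving a sharp inner radius at exact and approximate centers [13]. Theirs is the simplest proof of (1.1) known to us. It cites earlier work for both the ball-constrained problem and the computation of the center.

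Our purpose is to give a short proof of the whole theorem, including those two computations. There are two simplifications.

- In Section 2, the ball-constrained problem is solved by using *both* ends of a bisection interval. The error analysis becomes a single chain of inequalities, with no eigenvectors, optimality conditions or perturbation estimates.
- In Section 3, we minimize over the *outer* ellipsoid and then look at one chord of $\mathcal F$. An interpolation identity replaces the inner ellipsoid and the scaling theorem. It also improves $1/m^2$ to $2/(m^2+m+1)-\epsilon$ for $m\ge2$.

The only outside result we use is the volume reduction step of the ellipsoid method.

Zhang and Xia [13] also use a chord. For $m=2$, with an exact center and an exact solution over the inner ellipsoid, their line search gives the constant $3/10$, slightly better than our $2/7$. Rounding the solution of a relaxation along a line through an interior point also occurs in semidefinite methods [9].

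## 2. The QP problem with one ellipsoid constraint

We first minimize $q$ over $\mathcal B$. Bisection on the Lagrange multiplier goes back to Vavasis and Zippel [10] and Ye [11]. Moré and Sorensen [6] move to the sphere along a direction of small curvature and bound the error through the Lagrangian. Combining the solutions for two nearby multipliers is a familiar device in Lagrangian relaxation; see, e.g., [4]. The following argument puts these ideas together.

Assume $q\not\equiv0$, and for $\mu\ge0$ let

$$\ell_\mu(x):=q(x)+\tfrac\mu2(\|x\|^2-1).$$

Call $\mu$ *high* if $Q+\mu I$ is positive definite and the minimizer $x_\mu:=-(Q+\mu I)^{-1}c$ of $\ell_\mu$ lies in $\mathcal B$. Otherwise call it *low*. Symmetric Gaussian elimination decides this in $O(n^3)$ operations. If $Q+\mu I$ is not positive definite, the first nonpositive pivot supplies a vector $h\ne0$ with $h^T(Q+\mu I)h\le0$.

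If $0$ is high, then $x_0$ is an exact solution, so suppose that $0$ is low. The value $\mu^0:=2\|Q\|_F+\|c\|$ is high, because every eigenvalue of $Q+\mu^0I$ is at least $\|Q\|_F+\|c\|>0$. Bisect $[0,\mu^0]$, always keeping a low left end and a high right end. After $k$ steps we have a low $\alpha$ and a high $\beta$ with $\beta-\alpha=2^{-k}\mu^0$.

Starting from $x_\beta\in\mathcal B$, we can reach the unit sphere without increasing $\ell_\alpha$:

- If $Q+\alpha I$ is positive definite, move straight toward $x_\alpha$. This point minimizes the convex function $\ell_\alpha$ and lies outside $\mathcal B$.
- Otherwise move along the vector $h$ found for $\alpha$, with its sign chosen so that $\nabla\ell_\alpha(x_\beta)^Th\le0$. On this ray $\ell_\alpha$ is concave, and hence nonincreasing.

Let $y$ be the point reached on the sphere; it is found by solving a scalar quadratic equation. For every $x\in\mathcal B$,

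$$
q(y)=\ell_\alpha(y)\le\ell_\alpha(x_\beta)\le\ell_\beta(x_\beta)+\frac{\beta-\alpha}2\le\ell_\beta(x)+\frac{\beta-\alpha}2\le q(x)+\frac{\beta-\alpha}2.
$$

To make the error relative, put $M:=\max_{\mathcal B}|q|$. Since

$$\max\{|q(x)|,|q(-x)|\}=\tfrac12|x^TQx|+|c^Tx|,$$

we have $\|Q\|_2\le2M$ and $\|c\|\le M$, so $\mu^0\le5\sqrt n\,M$. Thus $k=\lceil\log_2(3\sqrt n/\epsilon)\rceil$ steps make the error at most $\epsilon M$. An affine change of variables now gives the following result.

**Theorem 1** *Let $E=\{x:x^THx\le1\}$ with $H$ positive definite, and let $\epsilon\in(0,1)$. In $O(n^3\log(2n/\epsilon))$ operations one can compute $y\in E$ with*

$$q(y)\le\min_Eq+\epsilon\max_E|q|.$$

*When $m=1$, an $\epsilon$-minimizer of (QP) can be computed within the same bound.*

For the last statement, boundedness forces $Q_1$ to be positive definite, so $\mathcal F$ is an ellipsoid. Move its center to the origin and subtract the constant term of $q$. Then $\underline z\le0\le\bar z$, and so $\max_{\mathcal F}|q|\le\bar z-\underline z$.

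## 3. The QP problem with several ellipsoid constraints

Let $L(x):=-\sum_i\log g_i(x)$, a convex function on the interior of $\mathcal F$. We study it by factoring the constraints along a line, as is customary for hyperbolic barriers [3].

Fix an interior point $x$ and a vector $h$. The function $t\mapsto g_i(x+th)/g_i(x)$ has the form $1-ut-vt^2$ with $v\ge0$. Therefore

$$\frac{g_i(x+th)}{g_i(x)}=(1-a_it)(1+b_it)\qquad\text{with } a_i,b_i\ge0,\tag{3.1}$$

namely $a_i,b_i=\frac12(\sqrt{u^2+4v}\pm u)$. Taking logarithms and differentiating at $t=0$ gives

$$\nabla L(x)^Th=\sum_i(a_i-b_i),\qquad \|h\|_x^2:=h^T\nabla^2L(x)h=\sum_i(a_i^2+b_i^2).\tag{3.2}$$

Put $a:=\max_ia_i$ and $b:=\max_ib_i$. If $h\neq0$, then $a,b>0$ because $\mathcal F$ is bounded, and

$$x+th\in\mathcal F\iff-1/b\le t\le1/a.\tag{3.3}$$

In particular, $\nabla^2L(x)$ is positive definite.

For $\eta\in(0,1)$, call an interior point $x$ *$\eta$-centered* if $|\nabla L(x)^Th|\le\eta\|h\|_x$ for all $h$. This is equivalent to the usual computable test

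$$\nabla L(x)^T(\nabla^2L(x))^{-1}\nabla L(x)\le\eta^2.$$

The first lemma is the outer bound of Zhang and Xia [12], [13, Theorem 4.1], rederived from (3.2).

**Lemma 1** *If $x$ is $\eta$-centered and $x+h\in\mathcal F$, then $\|h\|_x\le\sqrt{m^2+m}/(1-\eta)$.*

**Proof.** Every $a_i$ is at most $1$, so $\sum a_i^2\le m$ and $\sum b_i\le m+\eta\|h\|_x$. By (3.2) and the triangle inequality in the plane,

$$\|h\|_x\le\sqrt{m+(m+\eta\|h\|_x)^2}\le\sqrt{m+m^2}+\eta\|h\|_x.$$

**Q.E.D.**

The next lemma is the key step. It writes the value of $q$ at any point as a nonnegative combination of two feasible values.

**Lemma 2** *Suppose that $0$ is interior to $\mathcal F$ and that $\|y\|_0\le\rho$, where $\rho\ge1$. Then there are $p,p'\in\mathcal F$, computable in $O(mn^2)$ operations, and $w,w'\ge0$ such that*

$$q(y)=w\,q(p)+w'q(p'),\qquad w+w'\le\frac{\rho^2+1}2.$$

**Proof.** If $y\in\mathcal F$, take $p=p'=y$, $w=1$ and $w'=0$. Otherwise apply (3.1)–(3.3) with $x=0$ and $h=y$. Then $a>1$, and the chord has the endpoints $p=y/a$ and $p'=-y/b$. Since $q(0)=0$, Lagrange interpolation of $t\mapsto q(ty)$ at $-1/b$, $0$, $1/a$ gives

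$$q(y)=\frac{a^2(1+b)}{a+b}\,q(p)+\frac{b^2(a-1)}{a+b}\,q(p').$$

Both coefficients are positive. Their sum is

$$ab+a-b=\frac{a^2+b^2+1-(a-b-1)^2}{2}\le\frac{\rho^2+1}2,$$

because $a^2+b^2\le\|y\|_0^2$ by (3.2). **Q.E.D.**

It remains to find a centered point, which is a convex problem. We use the standard step of the ellipsoid method [1, Section 2.2]:

> Given an ellipsoid with center $x$ and a vector $s\ne0$, one can compute in $O(n^2)$ operations an ellipsoid that contains all points $y$ of the first with $s^T(y-x)\le0$, and whose volume is at most $e^{-1/(2n+2)}$ times as large.

The proof below combines the usual volume argument with the usual estimate for a damped Newton step [7].

**Lemma 3** *If $\mathcal F\subset\mathcal B$ contains a ball of radius $\delta$, then an $\eta$-centered point can be computed in $O((m+n)n^4\log(2m/(\delta\eta)))$ operations.*

**Proof.** Start from $\mathcal B$, and stop as soon as the current center $x$ is $\eta$-centered. Until then, cut with $s=-\nabla g_i(x)$ if some $g_i(x)\le0$, and with $s=\nabla L(x)$ otherwise. Each step costs $O(mn^2+n^3)$ operations.

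Let $x^*$ minimize $L$, let $\theta=\eta^2/(8m)$, and let $S=(1-\theta)x^*+\theta\mathcal F$. By concavity, $g_i\ge(1-\theta)g_i(x^*)$ on $S$. Hence $L\le L(x^*)+2m\theta=L(x^*)+\eta^2/4$ on $S$. We claim that no cut removes a point of $S$.

For a cut of the first kind, concavity of $g_i$ shows that $s\ne0$ and that all of $\mathcal F$ is kept. For a cut of the second kind, there is an $h$ with $\|h\|_x=1$ and $\sum(b_i-a_i)>\eta$. All $a_i,b_i$ are at most $1$, so $x+th$ is interior for $t=\eta/2$. Using (3.1) and the bound $\log(1+r)\ge r-r^2$ for $|r|\le\frac12$, we get

$$L(x)-L(x^*)\ge L(x)-L(x+th)\ge t\sum_i(b_i-a_i)-t^2>\eta^2/4.$$

Thus $L<L(x)$ on $S$, and convexity of $L$ proves the claim.

Every ellipsoid therefore contains $S$, and with it a ball of radius $\theta\delta$. Comparing volumes shows that there are at most $2n(n+1)\log(1/(\theta\delta))$ cuts. **Q.E.D.**

**The Chord Algorithm.** Given $\epsilon\in(0,1)$, set $\eta=\epsilon/3$ and $\rho=\sqrt{m^2+m}/(1-\eta)$.

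- **Step 1.** Find an $\eta$-centered point. Move it to the origin and subtract the constant term of $q$.
- **Step 2.** Apply Theorem 1, with accuracy $\eta$, to $E=\{x:\|x\|_0\le\rho\}$. Call the result $y$.
- **Step 3.** Compute the points $p,p'$ of Lemma 2 for $y$. Return the point $\hat x\in\{0,p,p'\}$ with the least value of $q$.

**Theorem 2** *Let $m\ge2$ and $\epsilon\in(0,1)$, and suppose that $\mathcal F\subset\mathcal B$ contains a ball of radius $\delta$. The Chord Algorithm computes a*

$$\Big(1-\frac2{m^2+m+1}+\epsilon\Big)\text{-minimizer}$$

*of (QP) in $O((m+n)n^4\log(2m/(\delta\epsilon)))$ operations.*

**Proof.** The operation count follows from Theorem 1 and Lemmas 2 and 3. Put $K=(\rho^2+1)/2$ and $W=\bar z-\underline z$. Since $\underline z\le0\le\bar z$, we have $|q|\le W$ on $\mathcal F$. Lemma 2 then gives $|q|\le KW$ on $E$, and Lemma 1 gives $\mathcal F\subset E$. Since $q(\hat x)\le0$, Lemma 2 and Theorem 1 yield

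$$Kq(\hat x)\le(w+w')q(\hat x)\le q(y)\le\underline z+\eta KW.$$

Dividing by $K\geq 1$ and using $-\underline z\le W$, we obtain

$$q(\hat x)-\underline z\le(1-1/K+\eta)W.$$

Finally,

$$\frac1K\ge\frac{2(1-\eta)^2}{m^2+m+1}\ge\frac2{m^2+m+1}-2\eta,$$

and $3\eta=\epsilon$. **Q.E.D.**

**Corollary 1** (Theorem 4 of [2]) *Under the conventions of Section 1, a minimizer of the quality (1.1) can be computed in polynomial time for all $m\ge1$ and $\epsilon\in(0,1)$. For $m\ge2$, so can a $(1-1/m^2)$-minimizer.*

**Proof.** For $m=1$, use Theorem 1 and the inequality $\epsilon\le1-(1-\epsilon)/(1+\epsilon)^2$. For $m\ge2$, we have $m^2+m+1\le\frac74m^2$. Theorem 2 with accuracy $1/(7m^2)$ therefore gives a $(1-1/m^2)$-minimizer, which is better than (1.1). **Q.E.D.**

We chose the ellipsoid method in Step 1 for its short analysis, not for speed. Any procedure that returns an $\eta$-centered point can replace it, including the faster column generation method of [2, Section 3]. The rest of the algorithm costs only $O(mn^2+n^3\log(2n/\epsilon))$ operations, so the centering cost reported in [2] remains available under that paper's assumptions.
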